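\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\pagestyle{plain}
\title{The Cost of Mixing Few Frequencies in Robust Sparse Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study compressive phase retrieval in $\C^N$ when each measurement may combine only $d$ Fourier coefficients of the signal. For $C\log^{11}N\le d\le s\le N$, we show that $\Theta\big((s^2/d)\log(eN/s)\big)$ measurements are necessary and sufficient for a uniform $\ell_2/\ell_1$ guarantee of order $s$. In the same range, the least possible amplification of the average noise by a normalized matrix is $\Theta(s/d)$. One construction, decoded by convex programming, attains both bounds. Every two-stage scheme whose first stage retrieves the phase of all vectors loses a further factor $\log(eN/s)$ in the number of measurements.
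\end{abstract}

\maketitle

\section{Introduction}

Compressive phase retrieval asks for an approximation of a nearly $s$-sparse vector $x\in\C^N$ from
\[
{\bf b}:=|\A x|^2+{\bf n},
\]
where $\A\in\C^{M\times N}$, the squared magnitude is taken entrywise, and ${\bf n}\in\R^M$ is arbitrary noise. Put $\dist(x,x'):=\min_\theta\|x-e^{\mathrm i\theta}x'\|_2$, and let $\sigma_s(x)$ be the $\ell_1$-distance from $x$ to the $s$-sparse vectors. We seek a recovery map $\mathcal R$ with
\begin{equation}\label{goal}
\dist\big(\mathcal R({\bf b}),x\big)\le K\,\frac{\sigma_s(x)}{\sqrt s}+D\,\frac{\|{\bf n}\|_1}{M\|x\|_2}\qquad\text{for all }x\ne0\text{ and all }{\bf n}.
\end{equation}
Iwen, Viswanathan and Wang \cite{IVW} take $\A=\cP\cC$, recover $\cC x$ by phase retrieval, and then recover $x$ by compressive sensing. With the optimal number $M=\mathcal O(s\log(eN/s))$ of measurements, they obtain \eqref{goal} with $\|\cC x\|_2$ in the denominator. Similar schemes were found independently in \cite{YPB,BR}. Their paper ends with the observation that $\cC$ may consist of Fourier rows. Each measurement then combines all of the sampled frequencies at once.

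How many frequencies does a measurement have to combine? Let $F$ be the $N\times N$ matrix with entries $e^{-2\pi\mathrm i\omega t/N}$, and write $\A=WF$. We say that $\A$ \emph{mixes $d$ frequencies} if every row of $W$ has at most $d$ nonzero entries. Their positions and values are arbitrary. Examples include interference among $d$ Fourier samples and diffraction patterns coded by masks with $d$ nonzero Fourier coefficients. After exchanging time and frequency, they also include spectrograms of spectrally sparse signals with windows of length $d$. We call $\A$ \emph{normalized} if $\|\A\|_F^2\le MN$, or equivalently $\|W\|_F^2\le M$. Up to a constant, this is the scaling in \cite{IVW}.

We show that, for $C\log^{11}N\le d\le s\le N$ and normalized $\A$, the best possible parameters in \eqref{goal} with a fixed $K\ge9$ are
\[
M\asymp \frac sd\cdot s\log\frac{eN}{s},\qquad D\asymp\frac sd .
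\]
Thus the measurement count of \cite{IVW} survives down to $d\asymp s$ and no further. Below that point, the count and the noise amplification both grow by the factor $s/d$. The strategy of \cite{IVW} cannot attain this count: if $\cP$ retrieves the phase of every vector, then $M\gtrsim (s^2/d)\log^2(eN/s)$, whatever $\cC$ is. In our construction the first stage may fail on a few blocks of $\cC x$, and the second stage corrects those blocks. The lower bounds hold for every $d$, once $s$ exceeds a constant depending on $K$.

The closest earlier lower bounds are those of Iwen, Merhi and Perlmutter \cite{IMP}, who bound Lipschitz constants for shifts of locally supported masks, without sparsity. Like them, we change the sign of one part of a signal, an idea that goes back to the complement property of \cite{BCE}. Bojarovska and Flinth \cite{BF} show, for suitable $N$, that $\mathcal O(s^3)$ Gabor measurements with a window of length $s+1$ are injective on spectrally $s$-sparse vectors. For unconstrained measurements, see also \cite{BM,XX}.

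Our construction borrows two ideas. Passing relative phases between pairs of linear measurements is the polarization method of \cite{ABFM,BM}. Adding Fourier rows with random signs is due to Nelson, Price and Wootters \cite{NPW}, who obtain the restricted isometry property with $\mathcal O(s\log N\log^2(s\log N))$ rows. We cannot afford any extra logarithm, so we prove a different property with $\mathcal O(s\log(eN/s))$ rows.

\section{Background}

Throughout, $\ell:=\log(eN/s)$ and $\Lambda:=\log N$. The rows of $F$ are $f_\omega$, and $\hat x:=Fx$. An unmarked norm is the Euclidean norm or the corresponding operator norm. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. Define
\[
\cK:=\{h\in\C^N:\|h\|\le1,\ \|h\|_1\le4\sqrt s\},\qquad \|v\|_*:=\sup_{h\in\cK}\Big|\sum_tv_th_t\Big|.
\]

\subsection{Compressive Sensing}

The first result is the restricted isometry property of random Fourier rows \cite{RV}, in the form of \cite[Theorem 12.31]{FR}.

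\begin{thm}\label{RIP}
There is an absolute constant $C_1$ with the following property. Let $m\ge C_1s\Lambda^4$, let $\omega_1,\dots,\omega_m$ be independent uniform frequencies, and put $z(h):=(\hat h(\omega_l))_{l\le m}$. With probability at least $1-N^{-\Lambda^3}$, every $2s$-sparse $h$ satisfies $\big|\|z(h)\|^2/m-\|h\|^2\big|\le\|h\|^2/50$.
\end{thm}

Split $h\in\cK$ into pieces of $s$ entries, in order of decreasing magnitude. The norms of the pieces sum to at most $\|h\|+\|h\|_1/\sqrt s\le5$. So the conclusion of Theorem~\ref{RIP} implies
\begin{equation}\label{rip}
\big|\|z(h)\|^2/m-\|h\|^2\big|\le\tfrac12\qquad(h\in\cK).
\end{equation}
The second result is due to Garnaev and Gluskin; see \cite[Chapter 10]{FR}.

\begin{thm}\label{GG}
If $1\le R<N$, every subspace of $\R^N$ of codimension at most $R$ contains some $v\neq0$ with $\|v\|\gtrsim\min\{1,\log(eN/R)/R\}^{1/2}\|v\|_1$.
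\end{thm}

\subsection{Phase Retrieval}

A matrix $\cP$ is a \emph{phase retrieval matrix} if $|\cP y|$ determines every $y$ up to a global phase. We use the matrix form of the PhaseLift guarantee \cite[Theorem 1.3]{CL}.

\begin{thm}\label{PL}
There are absolute constants $C,c>0$ with the following property. Let $P\in\C^{M'\times k}$ have independent standard complex Gaussian entries, where $M'\ge Ck$. With probability $1-\mathcal O(e^{-cM'})$, for all $y$ and ${\bf n}$, a semidefinite program applied to $|Py|^2+{\bf n}$ returns $Y\succeq0$ with $\|Y-yy^*\|_F\le C\|{\bf n}\|_1/M'$.
\end{thm}

Replacing $Y$ by a best rank-one approximation $uu^*$ at most doubles this error. Moreover,
\begin{equation}\label{lift}
\big|\|u\|^2-\|y\|^2\big|\le\|uu^*-yy^*\|_F,\qquad \|u\|\dist(u,y)\le2\|uu^*-yy^*\|_F .
\end{equation}
The first bound is the triangle inequality. For the second, put $S=\|u\|^2+\|y\|^2$ and note that $\|uu^*-yy^*\|_F^2\ge S^2/2-2|\langle u,y\rangle|^2\ge S\dist(u,y)^2/2$.

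\subsection{Random Signs}

Let $\xi=(\xi_e)$ be a vector of independent uniform signs. For $q\ge2$ and complex $a,c_e$, Bonami's hypercontractive inequality \cite{Bo}, applied to real and imaginary parts, gives
\begin{equation}\label{bonami}
\Big(\E\Big|a+\sum_e\xi_ec_e\Big|^q\Big)^{2/q}\le|a|^2+q\sum_e|c_e|^2 .
\end{equation}
Talagrand's inequality \cite{Ta} states that every nonempty set $X$ of sign vectors satisfies
\begin{equation}\label{tal}
\Pr\Big(\min_{x\in\operatorname{conv}X}\|\xi-x\|>u\Big)\le\frac{e^{-u^2/16}}{\Pr(\xi\in X)}\qquad(u>0).
\end{equation}
We also use symmetrization, the contraction principle, and the standard bounds on singular values of Gaussian matrices \cite[Chapters 8 and 9]{FR}.

\section{The Cost of Mixing Few Frequencies}

The following two theorems are our main results.

\begin{thm}\label{upper}
There are absolute constants $C_0,C$ such that the following holds whenever $N\ge3$ and $C_0\log^{11}N\le d\le s\le N$. There is a normalized matrix $\A$ that mixes $d$ frequencies and has $M\le Cs^2\ell/d$ rows, together with a map $\mathcal R$ satisfying \eqref{goal} with $K=9$ and $D=Cs/d$. A random construction produces such an $\A$ with probability at least $1/2$. The map $\mathcal R$ is computed by solving polynomially many convex programs of polynomial size.
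\end{thm}

\begin{thm}\label{lower}
For every $K\ge1$ there are $c_K,s_K>0$ with the following property. Let $s_K\le s\le N$, let $\A$ mix $d$ frequencies, and suppose that some map $\mathcal R$ satisfies \eqref{goal} for ${\bf n}=0$.
\begin{enumerate}
\item[(i)] We have $M\ge c_K\max\{1,s/d\}\,s\ell$.
\item[(ii)] If $\A=\cP\cC$ for a phase retrieval matrix $\cP$, then $M\ge c_Ks^2\ell^2/d$.
\item[(iii)] If $\A$ is normalized and \eqref{goal} holds for all ${\bf n}$, then $D\ge c_Ks/d$.
\end{enumerate}
\end{thm}

Theorem~\ref{upper} is proved in Section~\ref{construction}.

\begin{proof}[Proof of Theorem~\ref{lower}]
Put $\gamma:=1/(4K)$, and call a unit vector $u$ \emph{light} if $\|u\|_1\le\gamma\sqrt s$. Let $u,v$ be orthogonal light vectors. Then $u+v$ and $u-v$ are orthogonal and have norm $\sqrt2$, so their distance is $2$. Also $K\sigma_s(u\pm v)/\sqrt s\le1/2$. Hence the two vectors have different measurements, and so
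\begin{equation}\label{overlap}
I(u,v):=\sum_{i=1}^M|(\A u)_i||(\A v)_i|>0.
\end{equation}
In case (iii), we may also regard $|\A(u-v)|^2$ as a measurement of $u+v$ with $\|{\bf n}\|_1\le4I(u,v)$. This gives
\begin{equation}\label{overlap2}
2\le1+\frac{4D\,I(u,v)}{\sqrt2\,M}.
\end{equation}

We have two sources of light vectors. First, let $L:=\lceil3N/(2\gamma^2s)\rceil$. For large $s_K$, the frequencies contain $T:=\lfloor N/(2L)\rfloor\ge\gamma^2s/12\ge2$ disjoint intervals of $2L-1$ elements each. The Fej\'er kernel
\[
t\longmapsto e^{2\pi\mathrm i\omega_0t/N}\Big|\sum_{j=0}^{L-1}e^{2\pi\mathrm ijt/N}\Big|^2
\]
has its spectrum in the interval centered at $\omega_0$. Its $\ell_1$-norm is $NL$ and its squared $\ell_2$-norm is $N(2L^3+L)/3$, so its normalization is light. We obtain light vectors $u_1,\dots,u_T$, one with spectrum in each interval.

Second, there is $c>0$, depending on $K$, such that every subspace of $\C^N$ of codimension at most $2cs\ell$ contains a light vector. Indeed, its real vectors form a subspace of $\R^N$ of codimension at most $R=4cs\ell$. For $c<1/4$ we have $R<N$ and $\log(eN/R)/R\ge1/(8cs)$. The claim follows from Theorem~\ref{GG} if $c$ is small and $s_K$ is large. We may assume $cs\ell\ge1$.

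(i) Fix $a\le T$, and consider the rows of $W$ whose supports meet the $a$th interval. If they had rank at most $cs\ell$, the corresponding rows of $\A$ would annihilate a light vector $v\perp u_a$. All other rows annihilate $u_a$, which contradicts \eqref{overlap}. Thus $\rank W>cs\ell$, and $W$ has at least $Tcs\ell$ nonzero entries. It has at most $Md$ of them, so (i) follows.

(ii) Here $|Wy|$ determines $Wy$ up to phase for every $y$. Fix a nonzero column $We_\omega$. If the rows that are nonzero in this column had rank less than $\rank W$, they would annihilate some $y$ with $Wy\ne0$. Then $Wy$ and $We_\omega$ would be nonzero and disjointly supported. The vectors $W(y\pm e_\omega)$ would have equal magnitudes without being proportional, which is impossible. So each nonzero column has at least $\rank W$ nonzero entries. There are at least $\rank W$ such columns, and therefore $Md\ge(cs\ell)^2$.

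(iii) The $\hat u_a$ have disjoint supports and are bounded by $\gamma\sqrt s$. If $W_i$ is the $i$th row of $W$, then
\[
\sum_{a\ne a'}I(u_a,u_{a'})\le\sum_i\Big(\sum_a|(\A u_a)_i|\Big)^2\le\gamma^2s\sum_i\|W_i\|_1^2\le\gamma^2sdM .
\]
Some pair has $I(u_a,u_{a'})\le2\gamma^2sdM/T^2$. Now apply \eqref{overlap2}.
\end{proof}

The vectors in this proof are compressible but need not be sparse. If only exactly sparse vectors are to be recovered, the obstruction reappears as an instability that is exponential in $s^2/(Md)$.

\begin{prop}
Let $2\le s\le N$, and let $\A$ be normalized and mix $d$ frequencies. If \eqref{goal} holds for all nonzero $s$-sparse $x$ and all ${\bf n}$, then $D\ge 2^{s^2/(36Md)}/(3sd)$.
\end{prop}

\begin{proof}
Let $s':=\lfloor s/2\rfloor\ge s/3$. Since $\A$ has no nonzero $s$-sparse null vector, $M\ge s'$. Cut $\R/\mathbb Z$ into $T:=\lfloor Md/s'\rfloor+1\le2Md/s'$ equal arcs. For one of these arcs, fewer than $s'$ rows use a frequency $\omega$ with $\omega/N$ in the arc. These rows annihilate a unit vector $v$ supported in $\{s',\dots,2s'-1\}$.

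Put $j:=\lfloor s'/(2T)\rfloor\ge s^2/(36Md)-1$. Let $u$ be the $j$-fold convolution of the indicator of $\{0,\dots,2T-1\}$, modulated to the center of the arc and scaled to have unit norm. (For $j=0$ it is the unit impulse.) It is supported in $\{0,\dots,s'-1\}$. If $\omega/N$ is at distance $\theta\ge1/(2T)$ from the center, then
\[
|\hat u(\omega)|\le\|u\|_1(2T\sin\pi\theta)^{-j}\le2^{-j}\sqrt s .
\]
Since $\|\hat v\|_\infty\le\sqrt s$, we get $I(u,v)\le2^{-j}sdM$. The vectors $u\pm v$ are $s$-sparse, so the argument for \eqref{overlap2} gives $2\le4D\,2^{-j}sd/\sqrt2$.
\end{proof}

\section{A Two-Stage Technique with Error Correction}\label{construction}

We construct $\A=\cP\cC$, where $\cC$ consists of $J$ blocks $\cC_1,\dots,\cC_J\in\C^{k\times N}$. Each block uses at most $d/2$ frequencies, and each row of $\cP$ involves at most two blocks. The parameters are as follows.

Put $d_0:=\lfloor d/2\rfloor$ and $p:=d_0/s$. Let $m\asymp s\Lambda^4$ be a multiple of $d_0$ with $m\ge C_1s\Lambda^4$. Let $\Delta\asymp\Lambda$ be a multiple of $8$ with $\Delta\ge\log(200m)$. Set
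\[
J:=\Delta m/d_0,\qquad k:=\lceil C_2s\ell/J\rceil,\qquad\kappa:=\lfloor c_1pJ\rfloor .
\]
Here $C_2$ is a large absolute constant, $c_1$ is a small one, and $C_0$ is chosen last. We have $pJ\asymp\Lambda^5$, $\log J\lesssim\Lambda$, $s/J\gtrsim C_0\Lambda^6$ and $N\ge C_0$. Hence, for large $C_0$,
\begin{equation}\label{params}
C_2s\ell\le kJ\le2C_2s\ell,\qquad k\ge C_2\Lambda^2,\qquad k\ge\kappa\log J,\qquad10^4\le\kappa\le J/2 .
\end{equation}

\subsection{The Compressive Sensing Matrix}

Draw $\omega_1,\dots,\omega_m$ as in Theorem~\ref{RIP}. Draw $\Delta$ independent uniform partitions of $[m]$ into labeled sets of size $d_0$, and list all of their parts as $\Omega_1,\dots,\Omega_J$. With independent signs $\varepsilon_{ial}$, define the rows
\[
B_{ia}:=d_0^{-1/2}\sum_{l\in\Omega_i}\varepsilon_{ial}f_{\omega_l}\qquad(i\le J,\ a\le k).
\]
They form a matrix $B$. The block $\cC_i$ has rows $k^{-1/2}B_{ia}$, $a\le k$.

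\begin{prop}\label{CS}
Let $c_0:=1/1600$. With probability at least $0.9$, we have $\|\cC\|_F^2\le100JN$ and
\begin{align}
\frac1J\sum_{i=1}^J\|\cC_ih\|&\ge c_0\sqrt p&&\text{for all }h\in\cK\text{ with }\|h\|=1,\label{low}\\
\frac1J\sum_{i\in O}\|\cC_ih\|&\le\frac{c_0}8\sqrt p&&\text{for all }h\in\cK\text{ and }|O|\le2\kappa.\label{up}
\end{align}
\end{prop}

The energy of $\hat h$ can be spread over logarithmically many scales. Bounding the scales separately and adding the bounds would cost a logarithm in the number of rows. The next lemma adds their main terms in squares.

\begin{lem}\label{chain}
Consider a finite rooted tree of depth $L$, with at most $e^{H_t}$ nodes at depth $t$. To each node $\alpha$ other than the root, attach a fixed linear map $v_\alpha(x)=\sum_{e\in S_\alpha}x_ec_ef_{\omega(e)}$ and a random sign vector $\xi_\alpha\in\{\pm1\}^{S_\alpha}$. Assume that along each branch all signs are independent and uniform, and $\sum|c_e|^2\le U$. Assume also that $\|v_\alpha(x)\|_*\le\beta_t\|x\|$ for real $x$ when $\alpha$ has depth $t$. Then, with probability at least $0.99$, the sum along every branch satisfies
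\[
\Big\|\sum_\alpha v_\alpha(\xi_\alpha)\Big\|_*\lesssim\sqrt{Us\ell}+\sum_{t=1}^L\beta_t\sqrt{H_t+\log2L}.
\]
\end{lem}

\begin{proof}
Let $q:=2\ell$. By H\"older's inequality and interpolation,
\begin{equation}\label{holder}
\|v\|_*\le4s^{1/2-1/q}\|v\|_q\lesssim\sqrt s\,N^{-1/q}\|v\|_q .
\end{equation}
For fixed $a\in\C^N$, apply \eqref{bonami} in each coordinate and then Minkowski's inequality to get
\begin{equation}\label{moment}
\big(\E\|a+v_\alpha(\xi_\alpha)\|_q^q\big)^{2/q}\le\|a\|_q^2+qN^{2/q}\sum_{e\in S_\alpha}|c_e|^2 .
\end{equation}
For $\alpha$ at depth $t$, let $U_\alpha$ be the sum of $|c_e|^2$ along the path ending at $\alpha$. Put $R_\alpha:=(1+1/L)^tN^{1/q}\sqrt{qU_\alpha}$. We define vectors $a_\alpha$ with $\|a_\alpha\|_q\le R_\alpha$, each depending only on the signs along its path. The root is assigned $0$.

Suppose that the parent of $\alpha$ has been assigned $a$, and condition on the signs along the path to the parent. By \eqref{moment}, $\E\|a+v_\alpha(\xi_\alpha)\|_q\le R_\alpha/(1+1/L)$. So the set $X$ of sign vectors $x$ with $\|a+v_\alpha(x)\|_q\le R_\alpha$ has probability at least $1/(L+1)$. Let $x_\alpha$ be the point of $\operatorname{conv}X$ nearest to $\xi_\alpha$, and put $a_\alpha:=a+v_\alpha(x_\alpha)$. Convexity gives $\|a_\alpha\|_q\le R_\alpha$.

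By \eqref{tal} and a union bound, with probability at least $0.99$ we have
\[
\|\xi_\alpha-x_\alpha\|^2\le16\big(H_t+\log(100L(L+1))\big)
\]
for all $t$ and all $\alpha$ at depth $t$. The sum along a branch ending at $\alpha_0$ equals $a_{\alpha_0}+\sum_\alpha v_\alpha(\xi_\alpha-x_\alpha)$. Finally, \eqref{holder} gives $\|a_{\alpha_0}\|_*\lesssim\sqrt{Us\ell}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{CS}]
Put $m_0:=m/d_0$. We first show that, with probability at least $0.99$,
\begin{equation}\label{expand}
\text{every $V\subset[m]$ with $|V|\le m_0$ meets at least $\Delta|V|/8$ of the sets $\Omega_i$.}
\end{equation}
Fix $V$ of size $v\ge1$, and fix $u=\Delta v/8\le J/8$ labels, of which $u_t$ belong to the $t$th partition. The probability that $V$ meets only parts with these labels is at most $\prod_t(u_td_0/m)^v\le(u/J)^{8u}$. Summing over $V$ and the labels gives at most $m^v(eJ/u)^u(u/J)^{8u}\le(me^{-\Delta})^v$. The sum of this over $v$ is below $0.01$.

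Now fix frequencies and partitions satisfying \eqref{rip} and \eqref{expand}. Since $\E\|\cC\|_F^2=JN$, the Frobenius bound fails with probability at most $0.01$. Since $\|\cC_ih\|\ge k^{-1}\sum_a|B_{ia}h|$, inequality \eqref{low} will follow from
\begin{equation}\label{l1}
\|Bh\|_1\ge c_0\sqrt p\,kJ .
\end{equation}
For a unit vector $h\in\cK$, the vector $z=z(h)$ has $m/2\le\|z\|^2\le2m$ and $\|z\|_\infty\le4\sqrt s$. Let $S$ index its $m_0$ largest entries. Call $h$ \emph{flat} if $\|z_{S^c}\|^2\ge m/4$, and \emph{peaked} otherwise. A peaked vector has $\|z_S\|^2\ge m/4$.

\emph{Flat vectors.} Put $\pi_l:=|z_l|^2/(2d_0)$ for $l\notin S$, and $\pi_l:=0$ for $l\in S$. Then $\pi\in[0,1]^m$ and $m_0/8\le\sum\pi_l\le m_0$. The function
\[
\pi\longmapsto\sum_i\Big(\sum_{l\in\Omega_i}\pi_l\Big)^{1/2}-\frac\Delta8\sum_l\pi_l
\]
is concave on the polytope $\{\pi\in[0,1]^m:\sum\pi_l\le m_0\}$. The vertices of this polytope are indicator vectors, at which the function is nonnegative by \eqref{expand}. It is therefore nonnegative throughout, and
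\[
\sum_{i,a}(\E|B_{ia}h|^2)^{1/2}\ge k\sqrt2\,\frac\Delta8\,\frac{m_0}8=\frac{\sqrt2}{64}\,kJ .
\]
Since $\E|B_{ia}h|^4\le3(\E|B_{ia}h|^2)^2$, H\"older's inequality yields $\E\|Bh\|_1\ge kJ/80$.

Let $\Psi(h):=\|\re Bh\|_1+\|\im Bh\|_1$, so that $\|Bh\|_1\le\Psi(h)\le\sqrt2\|Bh\|_1$. The rows of $B$ are independent and symmetric. Symmetrization and contraction, followed by \eqref{holder} and \eqref{moment}, give
\[
\E\sup_{h\in\cK}|\Psi(h)-\E\Psi(h)|\lesssim\E\Big\|\sum_{i,a}B_{ia}\Big\|_*\lesssim\sqrt{kJs\ell}\le kJ/\sqrt{C_2}.
\]
For large $C_2$, the supremum is at most $kJ/160$ with probability at least $0.99$. On this event \eqref{l1} holds for all flat $h$.

\emph{Peaked vectors.} Put $\lambda_t:=2^{2-t}\sqrt s$, and let $L\lesssim\Lambda$ be the least index with $\lambda_L^2\le d_0/8$. A \emph{profile} is a sequence of disjoint sets $V_1,\dots,V_L\subset[m]$ with $\sum\lambda_t^2|V_t|\le2m$, together with a label $\zeta_l\in\{\pm1,\pm\mathrm i\}$ for each of their elements.

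Fix a profile. If $\Omega_i$ meets some $V_t$, take the least such $t$, say that $i$ has \emph{level} $t$, and set $\lambda(i):=\lambda_t$ and $l(i):=\min(\Omega_i\cap V_t)$. Sums over $i$ in the rest of this case include only indices that have a level. Define
\[
w_{ia}:=d_0^{-1/2}\lambda(i)\,\zeta_{l(i)}\,\varepsilon_{ial(i)},\qquad\text{so that}\qquad |w_{ia}|\le2/\sqrt p .
\]
Then every $h$ satisfies
\begin{equation}\label{test}
\sum_{i,a}w_{ia}B_{ia}h=\frac k{d_0}\sum_i\lambda(i)\zeta_{l(i)}z_{l(i)}(h)+vh,
\end{equation}
where $v$ is the row vector
\[
v:=\sum_{i,a}\ \sum_{l\in\Omega_i\setminus\{l(i)\}}\varepsilon_{ial(i)}\varepsilon_{ial}\,\frac{\lambda(i)\zeta_{l(i)}}{d_0}\,f_{\omega_l}.
\]

We bound $v$ for all profiles at once by Lemma~\ref{chain}. The nodes at depth $t$ are the labeled initial segments $(V_1,\dots,V_t)$. Such a node carries the terms of $v$ in which $i$ has level $t$. Along a branch, the signs $\varepsilon_{ial(i)}\varepsilon_{ial}$ are independent and uniform. Each $l$ lies in $\Delta$ of the sets $\Omega_i$, and $k\Delta m/d_0=kJ$. Thus the squared coefficients along a branch sum to at most $U:=2kJ$. By Cauchy--Schwarz and \eqref{rip}, we may take
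\[
\beta_t^2:=\frac{\lambda_t^2}{d_0^2}\,k\Delta\cdot2m=\frac{2\lambda_t^2kJ}{d_0}.
\]
An initial segment of length $t$ has at most $2m/\lambda_t^2$ elements, and each is specified by its index, level and label. As $m/\lambda_t^2\ge1$, we may take $H_t+\log2L\lesssim m\Lambda/\lambda_t^2$. Since $m\Lambda/d_0\asymp J$, it follows that $\beta_t\sqrt{H_t+\log2L}\lesssim\sqrt k\,J$. With probability at least $0.99$, every profile therefore has
\[
\|v\|_*\lesssim\sqrt{kJs\ell}+\Lambda\sqrt k\,J\le 2kJ/\sqrt{C_2},
\]
by \eqref{params}. For large $C_2$, this gives $\|v\|_*\le kJ/800$.

Given a peaked $h$, use the profile $V_t:=\{l\in S:\lambda_t<|z_l|\le2\lambda_t\}$, with labels such that $\re(\zeta_lz_l)\ge|z_l|/\sqrt2$. The entries of $z_S$ outside these sets have energy at most $m_0d_0/8=m/8$. Hence $\sum\lambda_t^2|V_t|\ge m/32$. Applying \eqref{expand} to the sets $V_1\cup\dots\cup V_t$, we find
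\[
\sum_i\lambda(i)^2=\int_0^\infty\#\{i:\lambda(i)^2>u\}\,du\ge\frac\Delta8\sum_t\lambda_t^2|V_t|\ge\frac{\Delta m}{256}.
\]
The first term on the right of \eqref{test} thus has real part at least $kJ/(256\sqrt2)\ge kJ/400$. Consequently $(2/\sqrt p)\|Bh\|_1\ge kJ/800$, which is \eqref{l1}.

\emph{Proof of \eqref{up}.} We may assume $|O|=2\kappa$. Take a $1/2$-net of the unit sphere of $\C^k$ with at most $25^k$ points. Then
\[
\sum_{i\in O}\|\cC_ih\|\le2\max\Big\|\sum_{i\in O}u_i^*\cC_i\Big\|_*,
\]
where the maximum is over net points $u_i$. Apply Lemma~\ref{chain} with $L=1$ and one node for each choice of $O$ and $(u_i)$. We may take $U=2\kappa/k$, $\beta_1^2=2\Delta m/(kd_0)=2J/k$, and $H_1=2\kappa(\log J+k\log25)\lesssim\kappa k$. With probability at least $0.99$, all these sums are
\[
\lesssim\sqrt{\kappa s\ell/k}+\sqrt{\kappa J}\lesssim J\sqrt{c_1p}.
\]
This proves \eqref{up} when $c_1$ is small.
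\end{proof}

\subsection{Phase Retrieval on Most Blocks}

For $y=(y_1,\dots,y_J)\in(\C^k)^J$, let $Q(y)$ be $1/J$ times the sum of the $J-\kappa$ smallest of the norms $\|y_i\|$.

\begin{prop}\label{PR}
Let $10^4\le\kappa\le J/2$ and $k\ge\kappa\log J$. There is a random matrix $\cP$ with $M\asymp kJ^2/\kappa$ rows, each involving at most two blocks, such that the following holds with probability at least $0.9$. First, $\|\cP\|^2\lesssim M/J$. Second, for all $y$ and ${\bf n}$, the algorithm below maps $|\cP y|^2+{\bf n}$ to candidates $y^{(1)},\dots,y^{(J)}$ and a probability measure $\mu$ on $[J]$. For every $a$ in a set of $\mu$-measure at least $2/3$, there are $\theta\in\R$ and $O\subset[J]$ with $|O|\le2\kappa$ such that
\begin{equation}\label{most}
\frac1J\sum_{i\notin O}\|y^{(a)}_i-e^{\mathrm i\theta}y_i\|\lesssim\min\Big\{\sqrt\nu,\frac\nu{Q(y)}\Big\},\qquad\nu:=\frac{\|{\bf n}\|_1}M .
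\end{equation}
The second term in the minimum is omitted if $Q(y)=0$.
\end{prop}

\begin{proof}
\emph{The matrix.} Put $\epsilon:=1/5000$, $g:=\lfloor\epsilon\kappa\rfloor$ and $r:=\lceil Ck/g\rceil$, with $C$ large. Let $E_1,\dots,E_J\in\C^{r\times k}$ have independent complex Gaussian entries of variance $1/r$. For a fixed $T\subset[J]$ of size $g$, the inequalities
\begin{equation}\label{views}
\tfrac12\|v\|^2\le\frac1g\sum_{j\in T}\|E_jv\|^2\le2\|v\|^2\qquad(v\in\C^k)
\end{equation}
fail with probability at most $2e^{-cgr}$. Since $r\ge C\log J$, they hold for all such $T$ with probability at least $0.99$.

Call $j$ \emph{bad for $v$} if $\|E_jv\|\notin[\|v\|/2,2\|v\|]$. By \eqref{views}, at most $2g$ indices are bad for any $v$. A probability vector with $\mu_j\le1/\kappa$ is an average of uniform measures on sets of size $g$. Every such $\mu$ and every $v$ therefore satisfy
\begin{equation}\label{bad}
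\mu\{j:j\text{ is bad for }v\}\le2\epsilon,\qquad\sum_j\mu_j\|E_jv\|^2\le2\|v\|^2 .
\end{equation}

Let $P_1$ and $P_2$ be standard complex Gaussian matrices of sizes $C'rJ\times k$ and $C'r\times2r$, where $C'$ is a large integer. The vector $\cP y$ lists
\[
P_1y_i\quad(i\le J),\qquad P_2\begin{pmatrix}E_jy_i\\E_iy_j\end{pmatrix}\quad(i<j).
\]
Thus $M\asymp rJ^2\asymp kJ^2/\kappa$. With probability at least $0.95$, Theorem~\ref{PL} applies to both matrices, and $\|P_1\|^2\lesssim rJ$ and $\|P_2\|^2\lesssim r$. Together with \eqref{views}, this gives $\|\cP\|^2\lesssim rJ\asymp M/J$.

PhaseLift provides vectors $u_i$ and matrices $Z_{ij}$, $i\ne j$, such that
\[
\|u_iu_i^*-y_iy_i^*\|_F\le\nu_i,\qquad\|Z_{ij}-(E_jy_i)(E_iy_j)^*\|_F\le\nu_{ij},
\]
where $\sum_i\nu_i\le J\bar\nu$ and $\sum_{i,j}\nu_{ij}\le J^2\bar\nu$. Here $\bar\nu$ is an absolute constant times $\nu$, and $\nu_{ii}:=0$.

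\emph{The algorithm.} Write $\rho_i:=\|u_i\|$ and $\widetilde Q:=Q(u_1,\dots,u_J)$. If $\widetilde Q=0$, return zero candidates and the uniform measure. Otherwise, let $\rho^*$ be the $\kappa$th largest of the $\rho_i$. Let $\mu_j$ be proportional to the weight $\min\{\rho_j,\rho^*\}$ if $\rho_j\ge\widetilde Q/2$, and zero otherwise. As $\rho^*\ge\widetilde Q$, the weights sum to at least $\kappa\rho^*$. They also sum to at least $J\widetilde Q/2$. Hence
\begin{equation}\label{mu}
\mu_j\le\frac1\kappa,\qquad\mu_j\le\frac{2\rho_j}{J\widetilde Q}.
\end{equation}
Define
\[
\Gamma_{ij}(u):=Z_{ij}E_iu/\|E_iu\|^2,
\]
with value $0$ if $i=j$ or $E_iu=0$. This converts an estimate $u$ of $y_j$ into an estimate of $E_jy_i$. For each $a$, perform three steps.
\begin{enumerate}
\item For each $j$, let $\tilde u_j$ be a unimodular multiple of $u_j$ that minimizes $\|E_a\tilde u_j-\Gamma_{ja}(u_a)\|$.
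\item For each $i$, let $v_i\in\C^k$ minimize $\sum_j\mu_j\|E_jv_i-\Gamma_{ij}(\tilde u_j)\|$.
\item Let $y_i^{(a)}$ be the projection of $v_i$ onto the ball of radius $\rho_i+\widetilde Q$ about $0$.
\end{enumerate}

\emph{Large noise.} Write $\tau_i:=\|y_i\|$ and $Q:=Q(y)$. By \eqref{lift}, $|\rho_i-\tau_i|\le\sqrt{\nu_i}$, and so $|Q-\widetilde Q|\le\sqrt{\bar\nu}$. Suppose that $\epsilon\widetilde Q^2\le12\bar\nu$. Let $O$ index the $\kappa$ largest $\rho_i$ and the $\kappa$ largest $\tau_i$. By step 3, the left side of \eqref{most} is at most $Q+2\widetilde Q\lesssim\sqrt\nu$. Since also $Q\lesssim\sqrt\nu$, \eqref{most} follows.

From now on, assume $12\bar\nu<\epsilon\widetilde Q^2$. Then $\sqrt{\bar\nu}\le\widetilde Q$ and $Q\le2\widetilde Q$. It suffices to bound the left side of \eqref{most} by a constant times $\bar\nu/\widetilde Q$.

We need one estimate for $\Gamma_{ij}$. Suppose that $u\ne0$ and $i\ne j$, that $i$ is bad for neither $u$ nor $u-y_j$, and that $j$ is not bad for $y_i$. The identity
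\[
\Gamma_{ij}(u)-E_jy_i=\frac{\big(Z_{ij}-(E_jy_i)(E_iy_j)^*\big)E_iu+(E_jy_i)\big(E_i(y_j-u)\big)^*E_iu}{\|E_iu\|^2}
\]
then gives
\begin{equation}\label{read}
\|\Gamma_{ij}(u)-E_jy_i\|\le\frac{2\nu_{ij}+8\tau_i\|u-y_j\|}{\|u\|}.
\end{equation}

\emph{Analysis of step 1.} Below, $a$ and $j$ range over the support of $\mu$. Let $u_j^\circ$ be a unimodular multiple of $u_j$ nearest to $y_j$, and put $e_j:=u_j^\circ-y_j$. By \eqref{lift}, $\|e_j\|\le2\nu_j/\rho_j$. Define
\[
\delta(a,j):=\frac{\nu_a}{\rho_a^2}+\frac{\nu_j}{\rho_j^2}+\frac{\nu_{ja}}{\rho_j\rho_a},\qquad\delta:=\frac{12\bar\nu}{\epsilon\widetilde Q^2}<1 .
\]
By \eqref{mu} and $\rho_j\ge\widetilde Q/2$, each of the three terms of $\delta(a,j)$ has mean at most $4\bar\nu/\widetilde Q^2$ under $\mu\otimes\mu$. Call $(a,j)$ \emph{good} if
\begin{itemize}
\item $a\neq j$ and $\delta(a,j)\le\delta$;
\item $j$ is bad for neither $u_a$ nor $e_a$;
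\item $a$ is bad for none of $y_j$, $u_j$, $e_j$.
\end{itemize}
By Markov's inequality, \eqref{bad} and $1/\kappa\le\epsilon$, a pair is good with probability at least $1-12\epsilon$. So, for $a$ in a set of measure at least $2/3$, the set $G_a:=\{j:(a,j)\text{ is good}\}$ has measure at least $1-36\epsilon$.

Fix such an $a$. Multiply $y$ and all $u_j^\circ$ and $e_j$ by one phase $e^{\mathrm i\theta}$, chosen so that $u_a^\circ=u_a$. This changes neither the data nor the good pairs. For $j\in G_a$, put $\chi:=\|\Gamma_{ja}(u_a)-E_ay_j\|$. The minimality in step 1 gives
\[
\|E_a(\tilde u_j-u_j^\circ)\|\le2\|E_au_j^\circ-\Gamma_{ja}(u_a)\|\le4\|e_j\|+2\chi .
\]
The vector $\tilde u_j-u_j^\circ$ is a multiple of $u_j$, so its norm is at most twice the left side. Also $\tau_j^2\le\rho_j^2+\nu_j\le2\rho_j^2$. Bounding $\chi$ by \eqref{read}, we obtain
\begin{equation}\label{sync}
\|\tilde u_j-y_j\|\le9\|e_j\|+4\chi\le100\,\delta\rho_j\qquad(j\in G_a).
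\end{equation}

\emph{Analysis of steps 2 and 3.} Say that $j$ \emph{misses} $i$ if $i=j$, or if $i$ is bad for $\tilde u_j$ or for $\tilde u_j-y_j$. Each $j$ misses at most $4g+1\le5\epsilon\kappa$ indices. Hence the set $O_1$ of those $i$ with $\mu\{j:j\text{ misses }i\}>5\epsilon$ has at most $\kappa$ elements.

Fix $i\notin O_1$. Let $G$ consist of the $j\in G_a$ that do not miss $i$ and are not bad for $y_i$. Then $\mu(G)\ge1-43\epsilon\ge0.99$. By \eqref{read}, \eqref{sync} and \eqref{mu},
\[
\eta_i:=\sum_{j\in G}\mu_j\|\Gamma_{ij}(\tilde u_j)-E_jy_i\|\le\frac4{J\widetilde Q}\sum_j\nu_{ij}+800\,\delta\tau_i .
\]
Put $h:=v_i-y_i$. Comparing $v_i$ with $y_i$ in step 2, and then using \eqref{bad} and Cauchy--Schwarz, gives
\[
2\eta_i\ge\sum_{j\in G}\mu_j\|E_jh\|-\sum_{j\notin G}\mu_j\|E_jh\|\ge(0.49-0.1\sqrt2)\|h\|\ge\|h\|/4 .
\]
Since $\tau_i\le\rho_i+\sqrt{\nu_i}\le\rho_i+\widetilde Q+\nu_i/\widetilde Q$, step 3 adds at most $\nu_i/\widetilde Q$ to the error. Thus $\|y_i^{(a)}-y_i\|\le8\eta_i+\nu_i/\widetilde Q$. Let $O$ consist of $O_1$ and the indices of the $\kappa$ largest $\tau_i$. Summing over $i\notin O$ yields
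\[
\frac1J\sum_{i\notin O}\|y_i^{(a)}-y_i\|\lesssim\frac{\bar\nu}{\widetilde Q}+\delta Q\lesssim\frac{\bar\nu}{\widetilde Q}.\qedhere
\]
\end{proof}

\subsection{Combining the Two Stages}

The second stage is a block version of the $\ell_1$ decoder used in compressive sensing with corruptions; see, e.g., \cite{Li}.

\begin{proof}[Proof of Theorem~\ref{upper}]
Let $\A:=\cP\cC$, with the matrices of Propositions~\ref{CS} and~\ref{PR}. It mixes $2d_0\le d$ frequencies and has
\[
M\asymp kJ^2/\kappa\asymp kJ/p\asymp s^2\ell/d
\]
rows. Also $\|\A\|_F^2\le\|\cP\|^2\|\cC\|_F^2\lesssim MN$. A constant rescaling normalizes $\A$ and changes $D$ only by a constant factor.

Apply Proposition~\ref{PR} with $y=\cC x$. Put $\lambda:=4/(c_0\sqrt p)$. For each $a$, let $x^{(a)}$ minimize
\[
\frac{\|x'\|_1}{\sqrt s}+\frac\lambda J\sum_i\|\cC_ix'-y_i^{(a)}\|\qquad\text{over }x'\in\C^N .
\]
Consider an $a$ for which \eqref{most} holds, and let $\eta$ be the left side of \eqref{most}. Absorb $e^{\mathrm i\theta}$ into $x$, and put $h:=x^{(a)}-x$. Splitting off the $s$ largest entries of $x$ shows that
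\[
\|x+h\|_1-\|x\|_1\ge\|h\|_1-2\sqrt s\|h\|-2\sigma_s(x).
\]
Comparing the objective at $x^{(a)}$ and at $x$ therefore gives
\begin{equation}\label{cone}
\frac{\|h\|_1}{\sqrt s}-2\|h\|+\frac\lambda J\Big(\sum_{i\notin O}\|\cC_ih\|-\sum_{i\in O}\|\cC_ih\|\Big)\le\frac{2\sigma_s(x)}{\sqrt s}+2\lambda\eta .
\end{equation}
If $\|h\|_1\le4\sqrt s\|h\|$, the third term on the left is at least $3\|h\|$, by \eqref{low} and \eqref{up}. Otherwise $t:=\|h\|_1/(4\sqrt s)>\|h\|$ and $h/t\in\cK$, so by \eqref{up} the left side is at least $4t-2t-t/2$. In both cases the left side of \eqref{cone} is at least $\|h\|$. Thus, for an absolute constant $C$,
\[
\|h\|\le\frac{2\sigma_s(x)}{\sqrt s}+\frac{C}{\sqrt p}\min\Big\{\sqrt\nu,\frac\nu{Q(\cC x)}\Big\}.
\]

If $\|x\|_1\le4\sqrt s\|x\|$, then \eqref{low} and \eqref{up} give $Q(\cC x)\ge\frac78c_0\sqrt p\|x\|$. The last term is then $\lesssim\nu/(p\|x\|)$. Otherwise $\sigma_s(x)\ge\|x\|_1-\sqrt s\|x\|\ge\sqrt s\|x\|$, and the last term is at most
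\[
C\sqrt{\nu/p}\le\|x\|+\frac{C^2\nu}{p\|x\|}\le\frac{\sigma_s(x)}{\sqrt s}+\frac{C^2\nu}{p\|x\|}.
\]
Hence the candidates within distance
\[
\varrho:=\frac{3\sigma_s(x)}{\sqrt s}+\frac{C'\nu}{p\|x\|}
\]
of $x$ have $\mu$-measure at least $2/3$, where $C'$ is absolute.

For each candidate, find the smallest closed $\dist$-ball about it that contains candidates of total measure greater than $1/2$. Let $\mathcal R({\bf b})$ be a candidate whose ball has the least radius. This radius is at most $2\varrho$, and the ball contains a candidate within $\varrho$ of $x$. So $\dist(\mathcal R({\bf b}),x)\le3\varrho$, which is \eqref{goal} with $K=9$ and $D\lesssim1/p\lesssim s/d$. The procedure solves $\mathcal O(J^2)$ convex programs, each of size polynomial in $N$.
\end{proof}

\section{Discussion}

We have not optimized the exponent $11$ in Theorem~\ref{upper}. Some growth of $d$ is necessary, however: for fixed $d$ and $K$, the bound $M=\mathcal O(s^2\ell/d)$ cannot hold uniformly in $s$ and $N$. To see this, suppose that it does. Take $s=\lfloor\alpha N\rfloor$ for a small fixed $\alpha$, and let $N\to\infty$. In the proof of Theorem~\ref{lower}, $L$ then stays bounded. For some $a$, the rows meeting the $a$th interval use at most $Md^2/T=\mathcal O(d\alpha\log(e/\alpha)N)$ frequencies, which is less than $N/3$ for small $\alpha$. By Szemer\'edi's theorem \cite{Sz}, the frequencies outside the interval that these rows do not use contain an arithmetic progression of length $2L-1$. The normalized Fej\'er kernel along this progression is light, by the same computation as for an interval. It is orthogonal to $u_a$, and the pair violates \eqref{overlap}. We do not know the slowest growth of $d$ for which Theorem~\ref{upper} holds.

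Our lower bounds concern guarantees for all signals at once, and do not apply to the recovery of a generic signal. They hold for arbitrary frequencies and coefficients, and so cover bandlimited masks. The construction uses the freedom to choose each row separately. Whether full diffraction patterns of masks with $d$ Fourier coefficients can give the same noise amplification remains open.

\end{document}
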